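# On the Use of Iteration-Dependent *A Priori* Weights for Recovering Randomly Supported Signals in Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report studies the recovery of sparse representations with no incoherence assumption. The signal is a sum of independent random terms. We know an upper bound on the likelihood of each atom and a range $[1,R]$ for the moduli of the nonzero amplitudes, whose laws are otherwise unknown. We give a pursuit that updates its weights by Bayes' rule from deliberately dithered copies of the signal, using polynomially many real arithmetic operations. For every dictionary, with probability 0.99, it returns a set of atoms that contains the support and has rank $O(H^2)$ up to logarithmic factors, where $H$ measures the entropy of the prior. Recovery is exact if the spark exceeds twice this bound. In particular, if any $n$ of the $d$ atoms in $\mathbb R^n$ are linearly independent, then $m\le c\sqrt n/\log^2 d$ randomly placed terms with $R\le d$ are recovered exactly, whatever the coherence. For identically distributed terms with amplitudes $\pm1$, such dictionaries also admit recovery in time $d^{o(m)}$ when $m\to\infty$ and $m=o(n/\log^2d)$.

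**Index Terms**

Sparse Representations, Coherent Dictionaries, *A Priori* Knowledge, Reweighted Least Squares, Stochastic Localization.

## I. Introduction

Let $D$ be a real $n\times d$ matrix whose columns $g_i$, $i\in\Omega$, are the atoms of a dictionary, with $d\ge2$. We observe

$$f=\sum_{i\in\Gamma}b_ig_i=D\mathbf b,\tag{1}$$

where $\Gamma$ is small, and we want to find $\mathbf b$.

The spark of $D$ is the smallest number of linearly dependent atoms. If it exceeds $2|\Gamma|$, then $\mathbf b$ is the unique sparsest representation of $f$ [3]. Finding sparsest representations is NP-hard [4], and the guarantees for Basis Pursuit (BP) and Orthogonal Matching Pursuit (OMP) require much more than a large spark. They fail, for instance, when many atoms are strongly correlated.

*Divorra Escoda, Granai and Vandergheynst* [1] proposed to compensate for coherence by weighting each atom according to its likelihood of belonging to $\Gamma$. They motivated the weights by Bayes' rule, kept them fixed over the iterations, and left their computation open. This raises a question: if the likelihoods are known, can suitably computed weights remove the need for incoherence altogether?

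We show that they can, for signals with independent terms and up to about the square root of the spark. The weights change at every iteration. The difficulty is that weights computed from $f$ depend on $\Gamma$, so the randomness of $\Gamma$ cannot be used again in the usual way. We add enough noise to $f$ that the whole run is statistically close to a run on the zero signal. The run nevertheless remains correlated with $\Gamma$ strongly enough to retain every correct atom.

The contributions are:

- An algorithm, Dithered Weighted Pursuit, that computes the weights from $f$, $D$ and the prior through $4d^2$ weighted least squares problems.
- A bound valid for every dictionary: under the signal model of Definition 1, the retained atoms contain $\Gamma$ and have small rank with high probability (Theorem 3). Recovery is exact when the spark is large enough (Corollaries 1 and 2).
- Stability under perturbations that are small compared with the least singular value of small subdictionaries (Theorem 4).
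- An extension to nearly linear sparsity, at superpolynomial cost, for full-spark dictionaries, uniform positions and amplitudes $\pm1$ (Theorem 5).

All probabilities are over the signal and the dither. The dictionary is fixed. Running times count real arithmetic operations, elementary functions and Gaussian samples. Logarithms are natural, and constants have not been optimized.

## II. Recovery of Exact Sparse Representations

Let $W$ be diagonal with entries $w_i\in(0,1]$. Weighted BP minimizes $\|W^{-1}\mathbf b\|_1$ subject to $D\mathbf b=f$. Weighted OMP multiplies the correlation of each atom by $w_i$ before selecting one. We write $D_S$ for a subdictionary and $(\cdot)^+$ for the pseudoinverse.

***Theorem 1:*** *([1], extending Tropp [2])* Suppose that $D_S$ has independent columns and

$$\max_{i\notin S}\|(D_SW_S)^+g_iw_i\|_1<1.\tag{2}$$

Then, for every $f$ in the span of $D_S$, Weighted BP returns the representation supported on $S$, and Weighted OMP selects only atoms of $S$.

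For unit atoms with coherence $\mu=\max_{i\ne j}|\langle g_i,g_j\rangle|$ and $W=I$, condition (2) holds for all sets of size $m$ if $(2m-1)\mu<1$. When $d\ge2n$, the Welch bound limits this criterion to $m=O(\sqrt n)$, even for the best dictionaries. Partial knowledge of the support relaxes it by at most a factor of about two [5].

Random supports allow larger $m$ [6], [7], also with nonuniform likelihoods [8]. These results still require small coherence and a bound on the norm of the dictionary.

Fixed weights can be optimized against a verifiable sufficient condition [9]. Preconditioning [10] and rescaling [11] treat certain structured families of ill-conditioned dictionaries. Lattice reduction treats random dictionaries given with high precision [13].

The closest work we know is by *Chandrasekaran, Meka and Stavropoulos* [12]. They consider an arbitrary matrix and a random support, and denoise $D\mathbf b$ in polynomial time when $n$ is polynomial in $m$ and $\log d$. Their guarantee concerns prediction error. In the noiseless problem (1), the signal is already a perfect prediction, and the task is to identify its atoms. For this task on a general dictionary of spark $n+1$, the classical method guesses $n$ atoms containing $\Gamma$ [14], which takes at least $(d/n)^m$ trials on average.

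Our algorithm combines two existing ideas. Reweighted least squares underlies FOCUSS [15] and sparse Bayesian learning [16]. Random exponential reweighting in the inverse covariance metric is *Eldan's* stochastic localization [17]. Its interpretation as a noisy observation is developed in [18], and entropy estimates akin to Lemma 1 appear in [19]. We apply localization to the likelihoods of individual atoms and drive it by their sum. The new step is Theorem 2, which shows that one such process retains all the terms simultaneously.

## III. Including *A Priori* Information: Iteration-Dependent Weights

### A. The Signal Model

***Definition 1:*** A prior consists of likelihoods $p_i\in(0,1]$, $i\in\Omega$, and a range $R\ge1$. A random signal *follows the prior* if

$$f=\sum_{k=1}^r x_kg_{i_k},$$

where the pairs $(i_k,x_k)$ are independent, each $x_k$ is zero or satisfies $1\le|x_k|\le R$, and

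$$\sum_k\mathbb P(i_k=i,\ x_k\ne0)\le p_i\qquad(i\in\Omega).\tag{3}$$

We put $\Gamma=\{i_k:x_k\neq0\}$ and $b_i=\sum_{k:i_k=i}x_k$. The *entropy of the prior* is

$$H=1+\sum_{i\in\Omega}p_i\log(1+2/p_i).\tag{4}$$

The atoms need not be normalized, and the laws of the terms are unknown to the algorithm. Two cases are of particular interest.

1. The coefficients $b_i$ are independent, with $\mathbb P(b_i\ne0)\le p_i$.
2. A fixed list of $m\le d$ amplitudes is placed at independent uniform positions. Then we take $p_i=m/d$, and $H=O(m\log d)$. Requiring distinct positions changes any probability by at most $m^2/d$.

Neither case requires random signs or continuously distributed amplitudes.

### B. Dithered Weighted Pursuit

Fix a failure probability $\delta\in(0,1/2]$. Define

$$L=2\log\frac{16d(1+\log R)}{\delta},\qquad X=\{\pm(1+1/L)^j:j=0,1,\dots\}\cap[-R,R].$$

The size $N=|X|$ of this amplitude grid satisfies

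$$N\le2+4L\log R,\qquad Nde^{-L}\le\frac\delta4Le^{-L/2}\le\frac\delta4.\tag{5}$$

A *hypothesis* is a pair $h=(i,x)\in\Omega\times X$. We write $v_h=xg_i$ and $p_h=p_i$. The algorithm has a duration $T\in(0,1]$ and a regularization parameter $\lambda\ge0$. Set

$$\varepsilon=T/d^2,\qquad\eta=\varepsilon/4,\qquad M=4d^2,$$

so that $M\eta=T$. For a positive semidefinite matrix $Q$, let $\|v\|_Q^2=v^\top Qv$.

**Algorithm 1** Dithered Weighted Pursuit

Start with $\ell_h=1$ for every $h$, and with the set of live hypotheses $A_0=\{h:p_h\ge\varepsilon\}$. For $t=0,\dots,M-1$:

1. If $\ell_h>e^L$ for some $h\in A_t$, abort.
2. Form the diagonal matrix $W_t$ with entries $w_i=\big(p_i\sum_{x:(i,x)\in A_t}x^2\ell_{(i,x)}\big)^{1/2}$. Put
$$G_t=DW_t^2D^\top=\sum_{h\in A_t}p_h\ell_hv_hv_h^\top,\qquad Q_t=(G_t+\lambda I)^+.$$
3. Draw a Gaussian vector $y_t$ with mean $\eta Q_tf$ and covariance $\eta Q_t$.
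4. For $h\in A_t$, multiply $\ell_h$ by $\exp\big(\langle y_t,v_h\rangle-\frac\eta2\|v_h\|_{Q_t}^2\big)$.
5. Put $A_{t+1}=\{h\in A_t:p_h\ell_h\ge\varepsilon\}$.

Return the set $S$ of atoms that occur in $A_M$.

For $\lambda=0$, step 3 can be written $y_t=\eta Q_t\tilde f_t$, where $\tilde f_t=f+\eta^{-1/2}DW_t\xi_t$ and $\xi_t$ is standard Gaussian. Thus each iteration solves a weighted least squares problem for a dithered signal. Step 4 is Bayes' rule, applied to each hypothesis as if the other terms were absent.

### C. Influence of the Signal on the Weights

For the analysis, we set $Q_t=0$ and $y_t=0$ from the moment of an abort. The sets $A_t$ and the matrices $Q_t$ depend on $f$ only through $y_0,\dots,y_{t-1}$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to a run with the same prior and input $f=0$.

***Theorem 2:*** Let $f$ follow the prior. For every dictionary, every $T\in(0,1]$, every $\lambda\ge0$ and every event $\mathcal E$ determined by $y_0,\dots,y_{M-1}$,

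$$\mathbb P(\mathcal E\text{ and }\Gamma\subseteq S)\ \ge\ \mathbb P_0(\mathcal E)-8\sqrt{1000\,TH}.\tag{6}$$

When $TH$ is small, it therefore suffices to study the algorithm on the zero signal. The proof needs some notation and three lemmas.

For $v\in\mathbb R^n$, define

$$\ell_t(v)=\exp\sum_{s<t}\Big(\langle y_s,v\rangle-\frac\eta2\|v\|_{Q_s}^2\Big),\qquad J=\eta\sum_{t<M}Q_t.$$

A live hypothesis has $\ell_h=\ell_t(v_h)$. Multiplying the conditional Gaussian densities shows that $\ell_M(f)$ is the density of the observations on input $f$ with respect to $\mathbb P_0$. This also holds for singular $Q_t$, because the mean $\eta Q_tf$ lies in its range. Expanding the square gives

$$\ell_M\Big(\sum_kv_k\Big)=\prod_k\ell_M(v_k)\cdot\exp\Big(-\sum_{k<l}v_k^\top Jv_l\Big).\tag{7}$$

Consider a possible term $u=(i,x)$, with $1\le|x|\le R$, and write $v(u)=xg_i$. Let $h(u)$ be the hypothesis obtained by rounding $x$ toward zero to $X$. Then $v(u)=\theta v_{h(u)}$ with $1\le\theta\le1+1/L\le2$. Since $\log\ell_t(\theta v)\le\theta\log\ell_t(v)$ for $\theta\ge1$, we have, with $h=h(u)$,

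$$\ell_t(v(u))\le\begin{cases}e\,\ell_t(v_h)&\text{if }\ell_t(v_h)\le e^L,\\ \ell_t(v_h)&\text{if }\ell_t(v_h)\le1.\end{cases}\tag{8}$$

Let $U_t=\{u:h(u)\in A_t\}$. The inequality $Q_t^{1/2}G_tQ_t^{1/2}\preceq I$ gives the first bound below. The second follows from the first and the threshold in step 5:

$$p_h\ell_t(v_h)\|v_h\|_{Q_t}^2\le1\quad(h\in A_t),\qquad \|v(u)\|_{Q_t}^2\le\frac4\varepsilon=\frac1\eta\quad(u\in U_t).\tag{9}$$

Finally, let $\bar\ell_t(u)$ be $\ell_t(v(u))$ stopped at the first time when $u\notin U_t$. Under $\mathbb P_0$, this is a nonnegative martingale of mean one. It is square integrable by (9).

***Lemma 1:*** For every hypothesis $h$,

$$\mathbb E_0\sum_{t<M}\eta\,\mathbf 1_{\{h\in A_t\}}\ell_t(v_h)\|v_h\|_{Q_t}^2\le2\log(1+2/p_h).\tag{10}$$

Consequently,

$$\mathbb E_0\sum_{t<M}\eta\operatorname{tr}(Q_tG_t)\le2NH.\tag{11}$$

Moreover, $\mathbb P_0(\text{abort})\le\delta/4$.

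*Proof:* Put $Z_t=\bar\ell_t(h)$ and $s_t=\eta\mathbf 1_{\{h\in A_t\}}\|v_h\|_{Q_t}^2$. By (9), $s_t\le1$ and $Z_ts_t\le\eta/p_h$. Given the past, $Z_{t+1}$ has the law of $Z_t\exp(\sqrt{s_t}\,\xi-s_t/2)$, with $\xi$ standard Gaussian. Hence

$$\mathbb E_0[Z_{t+1}\log Z_{t+1}\mid\text{past}]=Z_t\log Z_t+\tfrac12Z_ts_t,$$

$$\mathbb E_0[Z_{t+1}^2\mid\text{past}]=Z_t^2e^{s_t}\le Z_t^2+2\eta Z_t/p_h.$$

The first identity shows that the left side of (10) equals $2\mathbb E_0[Z_M\log Z_M]$. The second gives $\mathbb E_0Z_M^2\le1+2T/p_h$. Jensen's inequality for the probability measure $Z_M\,d\mathbb P_0$ yields $\mathbb E_0[Z_M\log Z_M]\le\log\mathbb E_0Z_M^2$, which proves (10).

Multiplying by $p_h$ and summing gives (11). By the maximal inequality for nonnegative martingales, each $Z_t$ ever exceeds $e^L$ with probability at most $e^{-L}$. The last claim follows from (5). ∎

Call a measure $\rho$ on the possible terms *admissible* if it gives mass at most $p_i$ to the terms with atom $i$. Write $|\rho|$ for its total mass, and define

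$$\alpha_h=\frac{\rho\{u:h(u)=h\}}{p_h},\qquad a_\rho=\sum_h\alpha_h,\qquad H_\rho=\sum_h\alpha_hp_h\log(1+2/p_h).$$

Both $a_\rho$ and $H_\rho$ are additive in $\rho$, and

$$\alpha_h\le1,\qquad a_\rho\le d,\qquad|\rho|\le H_\rho,\qquad H_\rho+a_\rho/d\le H.\tag{12}$$

Let $\rho_t(du)=\bar\ell_t(u)\rho(du)$. Inside integrals we abbreviate $v(u)$ to $v$. If $Q_t\ne0$, the algorithm has not aborted, so (8) and $4e<11$ give

$$\int_{U_t}vv^\top d\rho_t\preceq11\sum_{h\in A_t}\alpha_hp_h\ell_t(v_h)v_hv_h^\top\preceq11\,G_t.\tag{13}$$

Thus the weights control every admissible law, including the unknown true one.

***Lemma 2:*** Let $\rho$ be admissible, and let $\varphi(u)$ be a bounded function that may depend on $y_0,\dots,y_{t-1}$. For scalar $\varphi$,

$$\Big\|\int_{U_t}\varphi\,v\,d\rho_t\Big\|_{Q_t}^2\le11\int_{U_t}\varphi^2d\rho_t.\tag{14}$$

For scalar or vector $\varphi$,

$$\mathbb E_0\Big[\Big\|\int\varphi\,d\rho_{t+1}-\int\varphi\,d\rho_t\Big\|_2^2\ \Big|\ \text{past}\Big]\le22\,\eta\int_{U_t}\|\varphi\|_2^2\,d\rho_t.\tag{15}$$

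The proof is given in the Appendix.

***Lemma 3:*** For admissible $\rho$, define

$$\zeta_\rho=\rho_M(U_M)-|\rho|,\qquad c_\rho=\int_{U_M}v\,d\rho_M.$$

Then $\mathbb E_0\zeta_\rho^2$ and $\mathbb E_0\|c_\rho\|_J^2$ are both at most $1000\,T(H_\rho+a_\rho/d)$.

*Proof:* When a hypothesis $h$ is removed, it satisfies $p_h\ell_h<\varepsilon$. It also satisfies $\ell_h\le1$, because either it is removed at time zero or $p_h\ge\varepsilon$. By (8),

$$\rho_M(U_M^c)\le\varepsilon a_\rho.\tag{16}$$

Apply (15) with $\varphi=1$. Martingale increments are orthogonal, so $\mathbb E_0(|\rho_M|-|\rho|)^2\le22T|\rho|$. Therefore

$$\mathbb E_0\zeta_\rho^2\le44T|\rho|+2\varepsilon^2a_\rho^2\le44TH_\rho+2Ta_\rho/d.$$

For the second bound, fix $t<M$ and write

$$c_\rho=\int_{U_t}v\,d\rho_M-\int_{U_t\setminus U_M}v\,d\rho_M.\tag{17}$$

By (9) and (16), the second integral has squared $Q_t$-norm at most $4\varepsilon a_\rho^2\le4a_\rho/d$.

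For the first integral, apply (15) at each time $s\ge t$ to the same function $\varphi=\mathbf 1_{U_t}Q_t^{1/2}v$. Bound the initial value $\int\varphi\,d\rho_t$ by (14) with the constant function 1. Since $\int\|\varphi\|_2^2d\rho_s$ is a martingale for $s\ge t$,

$$\mathbb E_0\Big\|\int_{U_t}v\,d\rho_M\Big\|_{Q_t}^2\le11|\rho|+22T\,\mathbb E_0\int_{U_t}\|v\|_{Q_t}^2d\rho_t.$$

The first inequality in (13), together with (10), gives

$$\mathbb E_0\sum_{t<M}\eta\int_{U_t}\|v\|_{Q_t}^2d\rho_t\le22H_\rho.$$

Now take squared $Q_t$-norms in (17), multiply by $\eta$ and sum over $t$:

$$\mathbb E_0\|c_\rho\|_J^2\le22T|\rho|+968\,TH_\rho+8Ta_\rho/d.$$

The claim follows from (12). ∎

*Proof of Theorem 2:* Let $\rho^k$ be the law of $(i_k,x_k)$ restricted to $x_k\ne0$. These measures and their sum are admissible. Write $\zeta_k$ and $c_k$ for the quantities of Lemma 3 associated with $\rho^k$, and set

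$$V_1=\Big|\sum_k\zeta_k\Big|,\quad V_2=\sum_k\zeta_k^2,\quad V_3=\Big\|\sum_kc_k\Big\|_J^2,\quad V_4=\sum_k\|c_k\|_J^2.$$

Let $\Delta=1000\,TH$. We may assume $\Delta\le1$. Apply Lemma 3 to $\sum_k\rho^k$ and to each $\rho^k$. Additivity and (12) give

$$\mathbb E_0V_1^2,\ \ \mathbb E_0V_2,\ \ \mathbb E_0V_3,\ \ \mathbb E_0V_4\ \le\ \Delta.\tag{18}$$

For fixed observations, let $\nu_k$ be the measure $\rho_M^k$ restricted to $U_M$, together with mass $\mathbb P(x_k=0)$ at the zero term. It has total mass $1+\zeta_k$ and first moment $c_k$. If all nonzero terms of the signal belong to $U_M$, then $\Gamma\subseteq S$. By the change of measure (7) and independence of the terms,

$$\mathbb P(\mathcal E\text{ and }\Gamma\subseteq S)\ge\mathbb E_0[\mathbf 1_{\mathcal E}F],\qquad F=\int\exp\Big(-\sum_{k<l}v_k^\top Jv_l\Big)\prod_kd\nu_k.\tag{19}$$

Suppose that $V_2\le1/4$, so that every $|\zeta_k|\le1/2$. Normalize the measures $\nu_k$ and apply Jensen's inequality. Since $J$ is positive semidefinite, adding the diagonal terms to the exponent can only decrease the bound. Thus

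$$F\ge\prod_k(1+\zeta_k)\cdot\exp\Big(-\frac12\Big\|\sum_k\frac{c_k}{1+\zeta_k}\Big\|_J^2\Big).$$

The inequality $\log(1+\zeta)\ge\zeta-\zeta^2$, valid for $\zeta\ge-1/2$, bounds the product from below by $e^{-V_1-V_2}$. Also $|(1+\zeta_k)^{-1}-1|\le2|\zeta_k|$, so Cauchy–Schwarz gives

$$\frac12\Big\|\sum_k\frac{c_k}{1+\zeta_k}\Big\|_J^2\le V_3+4V_2V_4\le V_3+V_4.$$

Hence $F\ge1-V_1-V_2-V_3-V_4$ whenever $V_2\le1/4$. The latter condition fails with probability at most $4\Delta$. By (18) and (19), the desired probability is at least

$$\mathbb P_0(\mathcal E)-4\Delta-\sqrt\Delta-3\Delta\ \ge\ \mathbb P_0(\mathcal E)-8\sqrt\Delta.\qquad∎$$

## IV. Exact Recovery Bounds without Incoherence

Throughout this section,

$$T=\frac{\delta^2}{2^{20}H},\qquad K=\Big\lceil\frac{2^{24}NH^2}{\delta^3}\Big\rceil.\tag{20}$$

These choices give

$$8\sqrt{1000\,TH}\le\frac\delta4,\qquad\frac{2NH}{TK}\le\frac\delta8.\tag{21}$$

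### A. Sufficient Condition for Exact Recovery

***Theorem 3:*** Let $D$ be any real dictionary and let $f$ follow the prior. Run Algorithm 1 with $\lambda=0$. With probability at least $1-\delta$, it returns a set $S$ such that

$$\Gamma\subseteq S\qquad\text{and}\qquad\operatorname{rank}D_S\le K.$$

In particular, it yields an exact representation of $f$ with at most $K$ atoms.

Neither $K$ nor the number of iterations depends on the angles between the atoms or on a condition number.

*Proof:* Let $\mathcal E$ be the event that the algorithm does not abort and $\operatorname{rank}D_S\le K$. If it does not abort, then for every $t$

$$\operatorname{tr}(Q_tG_t)=\operatorname{rank}G_t\ge\operatorname{rank}D_S,$$

because the sets of live atoms decrease. By (11) and Markov's inequality, for every $s>0$,

$$\mathbb P_0(\text{no abort and }\operatorname{rank}D_S\ge s)\le\frac{2NH}{Ts}.\tag{22}$$

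Lemma 1 and (21) give $\mathbb P_0(\mathcal E)\ge1-3\delta/8$. Theorem 2 loses at most $\delta/4$ more. For the last assertion, expand $f$ in a basis chosen among the columns of $D_S$. ∎

***Corollary 1:*** Suppose in addition that $\operatorname{spark}(D)>2K$. With probability at least $1-\delta$, the vector $\mathbf b$ is the unique sparsest representation of $f$, and it is the only representation supported on $S$.

*Proof:* Any $K+1$ atoms are independent. On the event of Theorem 3, we therefore have $|S|\le K$, and $D_S$ has independent columns. A second representation with at most $K$ atoms would give a dependence among at most $2K$ atoms. ∎

On this event, put $w_i=1$ on $S$ and $w_i=(1+\|D_S^+g_i\|_1)^{-1}$ elsewhere. Then (2) holds, so Weighted BP and Weighted OMP recover $\mathbf b$. For this class of signals and dictionaries, this solves the weight computation problem of [1].

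We say that $D$ has *full spark* if $d\ge n$ and any $n$ atoms are independent.

***Corollary 2:*** There is an absolute constant $c>0$ with the following property. Let $D$ have full spark. Let $f$ consist of $m$ fixed, unknown amplitudes with moduli in $[1,R]$, placed at independent uniform positions. Then $\mathbf b$ is recovered in polynomially many operations, with probability at least 0.99, in each of the cases

$$R=1,\ \ m\le\frac{c\sqrt n}{\log d}\qquad\text{and}\qquad R\le d,\ \ m\le\frac{c\sqrt n}{\log^2d}.$$

*Proof:* Take $\delta=0.01$ and $p_i=m/d$, so that $H=O(m\log d)$. By (5), $N=2$ in the first case and $N=O(\log^2d)$ in the second. Thus $2K\le n$ for small $c$, and Corollary 1 applies. ∎

On random supports, every full-spark dictionary therefore reaches, up to logarithms, the sparsity that the criterion $(2m-1)\mu<1$ gives for maximally incoherent dictionaries with $d\ge2n$.

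### B. Perturbed Signals

***Theorem 4:*** Suppose that $K\le d$ and that every subdictionary of $K$ atoms satisfies $\|D_\Lambda z\|_2\ge\sigma\|z\|_2$ for all $z$, with $\sigma>0$ known. Let $f$ follow the prior, and let $\mathbf e$ be a perturbation, possibly depending on the signal, with

$$\|\mathbf e\|_2\le\frac{\delta\sigma}{2d}.$$

Run Algorithm 1 on $f+\mathbf e$ with $\lambda=\varepsilon\sigma^2$. With probability at least $1-\delta$, it returns a set $S\supseteq\Gamma$ with $|S|<K$. The least squares solution $\hat{\mathbf b}$ on $S$ then satisfies $\|\hat{\mathbf b}-\mathbf b\|_2\le\|\mathbf e\|_2/\sigma$.

*Proof:* Every live atom has $w_i^2\ge\varepsilon$. If at least $K$ atoms are live, then $G_t$ has $K$ eigenvalues at least $\varepsilon\sigma^2=\lambda$. In the absence of an abort, this gives $\operatorname{tr}(Q_tG_t)\ge K/2$. By (11) and (21),

$$\mathbb P_0(\text{no abort and }|S|\ge K)\le\delta/4.$$

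Lemma 1 and Theorem 2 show that the run on $f$ succeeds with probability at least $1-3\delta/4$.

For fixed $f$ and $\mathbf e$, the Kullback–Leibler divergence between the observations on inputs $f+\mathbf e$ and $f$ is

$$\frac12\,\mathbb E\sum_{t<M}\eta\|\mathbf e\|_{Q_t}^2\le\frac{T\|\mathbf e\|_2^2}{2\lambda}\le\frac{\delta^2}8.$$

By Pinsker's inequality, the perturbation changes the success probability by at most $\delta/4$. On success, the coefficient error on $S$ is $D_S^+\mathbf e$, whose norm is at most $\|\mathbf e\|_2/\sigma$. ∎

## V. Recovery beyond the Square Root

When $TH$ is large, Theorem 2 is void, but the same argument gives a small positive success probability. For amplitudes $\pm1$, this probability can be amplified.

***Theorem 5:*** There are absolute constants $c,C>0$ with the following property. Let $D$ have full spark, and let

$$\frac{\sqrt n}{\log d}\le m\le\frac{cn}{\log^2d}.$$

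Let $f$ be the sum of $m$ independent, identically distributed terms, each with a uniform position and an amplitude in $\{-1,1\}$. Then $\mathbf b$ can be recovered with probability at least 0.98 in at most

$$d^{\,Cm\sqrt{m/n}\,\log d}$$

operations. Without the lower bound on $m$, the same holds with $C\sqrt m$ added to the exponent.

The exponent is $o(m)$ when $m\to\infty$ and $m=o(n/\log^2d)$.

*Proof:* Take $R=1$, $\delta=1/2$, $p_i=m/d$, $\lambda=0$ and $T=32H/n$. Put

$$\Delta=\max(1,1000\,TH)=O(1+m^2\log^2d/n).$$

For small $c$, we have $T\le1$, $\Delta\le m$ and $2m\le n$. Let $\mathcal E$ be the event that there is no abort and $\operatorname{rank}D_S<n$. Since $N=2$, Lemma 1 and (22), which holds for every $T\le1$, give $\mathbb P_0(\mathcal E)\ge3/4$. On $\mathcal E$, the atoms of $S$ are independent.

First let the number of terms be Poisson with mean $m$. The terms then form a Poisson process with an admissible intensity $\rho$. Multiplying its law by $\prod_k\ell_M(v_k)$ and requiring all terms to lie in $U_M$ gives $e^{\zeta_\rho}$ times the Poisson law with intensity $\rho_M$ restricted to $U_M$. Under the latter law, the mean of $\sum_{k<l}v_k^\top Jv_l$ is $\frac12\|c_\rho\|_J^2$. By (7) and Jensen's inequality,

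$$\mathbb P(\mathcal E\text{ and }\Gamma\subseteq S)\ge\mathbb E_0\Big[\mathbf 1_{\mathcal E}\exp\Big(\zeta_\rho-\tfrac12\|c_\rho\|_J^2\Big)\Big].$$

By Lemma 3 and Markov's inequality, with probability at least $1/4$ the event $\mathcal E$ holds together with $\zeta_\rho^2\le4\Delta$ and $\|c_\rho\|_J^2\le4\Delta$. The success probability is therefore at least $4\beta$, where $\beta=e^{-4\Delta}/16$.

Call a tuple of terms *good* if, on its sum, the event "$\mathcal E$ and $\Gamma\subseteq S$" has probability at least $\beta$. The Poisson tuple is good with probability at least $3\beta$. Its length differs from $m$ by at least $s$ with probability at most $2\exp(-s^2/(2m+2s))$. Since $1\le\Delta\le m$, there is a length $r$ with $|r-m|=O(\sqrt{m\Delta})$ for which a random $r$-tuple is good with probability at least $\beta$.

We use a standard consequence of the bounded differences inequality [20]. In a product of $r$ probability spaces, a random point lies within Hamming distance

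$$\sqrt{r/2}\,\big(\sqrt{\log(1/\beta)}+\sqrt{\log100}\big)$$

of a given set of measure at least $\beta$, with probability at least 0.99. Truncate the $m$ terms of $f$, or extend them independently, to obtain an $r$-tuple. With probability at least 0.99, there is then an integer vector $\mathbf z$ with $\|\mathbf z\|_1=O(\sqrt{m\Delta})$ such that $\mathbf b+\mathbf z$ is the coefficient vector of a good tuple.

Enumerate all integer vectors $\mathbf z$ within this bound. For each, run Algorithm 1 on $f+D\mathbf z$ a total of $\lceil5/\beta\rceil$ times. Whenever the returned atoms are independent and span that signal, compute its representation on them and subtract $\mathbf z$. Output the result if it has at most $m$ nonzero entries.

Any output equals $\mathbf b$, because $2m\le n$. An output is produced with probability at least $0.99(1-e^{-5})>0.98$. The total cost is $d^{O(\sqrt{m\Delta})}$, which gives both stated bounds. ∎

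## VI. Examples

### A. Strongly Overlapping Pulses

Choose distinct sampling points $t_1,\dots,t_n$ and distinct centers $s_1,\dots,s_d$, with $d\ge n$. Let $g_i$ have entries $\exp(-(t_a-s_i)^2)$. The Gaussian kernel is strictly totally positive [21], so this dictionary has full spark.

As the centers approach one another, all normalized correlations tend to one, and the coherence criteria of Section II fail even for two atoms. Corollary 2 applies with the same sparsity and the same number of iterations for every choice of points and centers. The tolerable noise in Theorem 4 does decrease, since $\sigma$ tends to zero.

### B. Gaussian Measurements with Arbitrary Covariance

Let the rows of $D$ be independent Gaussian vectors with any nonsingular covariance, as in [10], [11], and let $d\ge n$. Then $D$ has full spark almost surely.

Suppose that the $m$ positions are uniform and independent of $D$. By Corollary 2, $n=O(m^2\log^4d)$ noiseless measurements suffice for recovery in polynomially many operations when $R\le d$. For amplitudes $\pm1$, $n=O(m^2\log^2d)$ suffice. The covariance need not be known, structured or well conditioned.

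## VII. Conclusions

For signals with independent terms and a known amplitude range, the likelihoods of the atoms can take the place of incoherence. Dithered Bayesian updates confine the support to a subspace whose dimension is controlled by the entropy of the prior. A large spark then suffices for exact recovery.

The guarantees concern typical signals under the prior and do not cover every support. The polynomial-time result stops near the square root of the spark, its bound grows with $\log R$, and its constants are too large for practical use as they stand. Whether polynomial time can reach $m=n/\operatorname{polylog}d$ on every full-spark dictionary, in the model of Definition 1, is not settled here.

## Appendix

*Proof of Lemma 2:* Both claims are immediate if $Q_t=0$, so we may use (13). For a unit vector $z$, Cauchy–Schwarz gives

$$\Big(\int_{U_t}\varphi\,\langle z,Q_t^{1/2}v\rangle\,d\rho_t\Big)^2\le11\,z^\top Q_t^{1/2}G_tQ_t^{1/2}z\int_{U_t}\varphi^2d\rho_t\le11\int_{U_t}\varphi^2d\rho_t.$$

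Maximizing over $z$ proves (14).

It suffices to prove (15) for scalar $\varphi$ and then sum over coordinates. The increment is

$$\int_{U_t}\varphi(u)\Big(e^{\langle y_t,v\rangle-\frac\eta2\|v\|_{Q_t}^2}-1\Big)\,d\rho_t.$$

Put $\kappa(u,u')=\eta\,v(u)^\top Q_tv(u')$. By (9), $|\kappa|\le1$ on $U_t\times U_t$. The Gaussian moment generating function shows that the conditional second moment of the increment equals

$$\iint_{U_t\times U_t}\varphi(u)\varphi(u')\big(e^{\kappa(u,u')}-1\big)\,d\rho_t\,d\rho_t.\tag{23}$$

Expand $e^\kappa-1=\sum_{j\ge1}\kappa^j/j!$. For fixed $j$, let $\psi_\gamma(u)$ be the coordinates of the $(j-1)$-fold tensor power of $\sqrt\eta\,Q_t^{1/2}v(u)$, with the single coordinate 1 when $j=1$. Then

$$\kappa(u,u')^{j-1}=\sum_\gamma\psi_\gamma(u)\psi_\gamma(u'),\qquad\sum_\gamma\psi_\gamma(u)^2\le1.$$

Applying (14) to each function $\varphi\psi_\gamma$ gives

$$\iint_{U_t\times U_t}\varphi(u)\varphi(u')\kappa^j\,d\rho_t\,d\rho_t=\eta\sum_\gamma\Big\|\int_{U_t}\varphi\psi_\gamma v\,d\rho_t\Big\|_{Q_t}^2\le11\eta\int_{U_t}\varphi^2d\rho_t.$$

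Since $\sum_{j\ge1}1/j!<2$, inserting this in (23) proves (15). ∎
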